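# How Few Steps and Samples Do Nonlinear Transformers Need for In-Context Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained Transformer can solve a new task from a few labeled examples in its prompt. How much training this in-context learning (ICL) ability requires is poorly understood when softmax attention and a ReLU MLP are learned together. For binary tasks built from $M$ relevant patterns, Li et al. (2024a) bound the error of a one-layer Transformer by $O(\epsilon)$ using $\tilde\Omega(M^2)$ neurons, $\tilde\Omega(M)$ SGD iterations and $\tilde\Omega(M\max\{M,\epsilon^{-2}\})$ prompts. This paper shows that, with suitable hyperparameters, the same model, initialization, loss and algorithm reach error exactly zero with a constant number of neurons, training prompts of constant length, two iterations and $O(M\log M)$ prompts. The guarantee holds simultaneously for all unseen tasks and all admissible test prompts. We prove a matching lower bound on the amount of training data for gradient-based methods. We also identify the learned attention matrix with a squared Laplacian of the graph of training tasks, which gives a criterion for success and failure under distribution shift.

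## 1 Introduction

Large language models can perform a task they were never tuned on when a few solved examples precede the query (Brown et al., 2020). Garg et al. (2022) formalized this **in-context learning** (**ICL**) as supervised learning on prompts: a model is trained on prompts from some tasks and tested, with frozen weights, on others.

Li et al. (2024a) analyze this process for a Transformer with softmax attention and a ReLU MLP, in which all four weight matrices are trained. Each input contains one of $M$ relevant patterns, and a task separates two of them. Their main result, Theorem 3.3, gives error $O(\epsilon)$ on unseen tasks. It asks for width $\Omega(M^2\log M)$, batch size $\Omega(\max\{\epsilon^{-2},M\}\log M)$, prompt length $\Omega(\log M)$, and $\Theta(\eta^{-1}M\sqrt{\log M})$ iterations at step size $\eta\le1$. Yet $O(M\log M)$ prompts already display every pattern. This raises the following question.

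*How much data, computation and width does SGD need to give a nonlinear Transformer the ability to learn in context?*

Later work gives a partial answer. Bu et al. (2024) obtain logarithmic width and a $\log(1/\epsilon)$ sample complexity in a related data model, but they freeze the value matrix and set several weight blocks to zero. The analysis of Mamba by Li et al. (2026) keeps a batch size of order at least $\max\{\epsilon^{-2},M\}$ and order $M/\eta$ iterations. To our knowledge, the optimal sample complexity of the fully trained model has not been determined.

### 1.1 Major Contributions

1. **Zero error after two SGD steps.** We reduce all four resources in Theorem 3.3 of Li et al. (2024a) and replace the expected error $O(\epsilon)$ by zero loss on every admissible prompt. All four matrices are trained together with one constant step size $\eta\le1$. Remark 3.4 lists the hypotheses that we add.

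2. **A matching lower bound.** Gradient-based training needs $\Omega(M\log M)$ labeled examples for this guarantee, whatever the width, step sizes and number of passes. Our upper bound uses $O(M\log M)$ examples in total.

3. **A formula for the learned attention.** The key–query product is close to a multiple of $L^2$, where $L$ is a Laplacian of the training task graph. This gives an out-of-domain criterion that covers negative and non-orthogonal combinations of patterns.

| Work | All four matrices trained | Width | Prompt length | Iterations | Prompts | Error |
|---|---|---|---|---|---|---|
| Li et al. (2024a) | yes | $M^2\log M$ | $\log M$ | $M\sqrt{\log M}$ | $M\max\{M,\epsilon^{-2}\}\log^{3/2}M$ | $O(\epsilon)$ |
| Bu et al. (2024) | no | logarithmic | any | $\propto\log(1/\epsilon)$ | $\propto\log(1/\epsilon)$ | $\epsilon$ |
| This work | yes | $O(1)$ | $O(1)$ | $2$ | $M\log M$ | $0$ |

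*Table 1. Sufficient resources, up to constants. The first and last rows take $\eta=\Theta(1)$. The middle row concerns a different data model and the 0–1 loss, and omits problem-dependent factors.*

### 1.2 Related Work

**Training analyses of ICL.** Zhang et al. (2024) treat linear attention for regression. Frei and Vardi (2025) and Yoon and Yun (2026) treat it for classification. Huang et al. (2024) and Li et al. (2024b) analyze softmax attention on the population loss, without a nonlinear MLP. The closest works are Li et al. (2024a), whose setting we adopt, and Bu et al. (2024). The latter allows arbitrary batch sizes and non-orthogonal training patterns, which we do not.

**Learning in a few gradient steps.** Ba et al. (2022) and Damian et al. (2022) show that one large step can learn features. Oymak et al. (2023), Bietti et al. (2023) and Vural et al. (2026) analyze attention with a few layerwise steps, training the output weights before the attention. We borrow this order of events. Vural et al. also note the coupon-collector requirement for factual recall. Here the order arises from ordinary joint SGD, and the attention is learned essentially from the misclassified prompts alone.

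**Optimization of matrix products.** A wide random factor acts as a nearly isotropic preconditioner on a product of matrices (Du and Hu, 2019). We apply this idea to $W_OW_V$.

## 2 Problem Formulation

### 2.1 The Model and the Loss

A prompt $P$ consists of context tokens $p_i=(x_i,y_iq)$ and a query token $p_*=(x_*,0)$. Here $x_i,x_*\in\mathbb R^d$, $y_i\in\{\pm1\}$, and $q\in\mathbb R^{d_{\mathcal Y}}$ is a unit vector. The query has label $z\in\{\pm1\}$. The **learning model** is

$$F(\Psi;P)=a^\top\mathrm{Relu}(W_OW_Vh),\qquad h=\sum_iw_ip_i,\qquad w_i=\frac{e^{(W_Kp_i)^\top W_Qp_*}}{\sum_je^{(W_Kp_j)^\top W_Qp_*}}.\tag{1}$$

The matrices $W_Q,W_K$ have $m_a$ rows, $W_V$ has $m_b$ rows, and $W_O\in\mathbb R^{m\times m_b}$, where $m_a,m_b\ge d+d_{\mathcal Y}$. We write $h=(\bar x,\bar yq)$. The loss is $\ell(\Psi;P,z)=\max\{0,1-zF(\Psi;P)\}$.

### 2.2 Generalization Evaluation

For the task set $\mathcal T$ and the admissible prompts of Section 3.2, the **in-domain error** is

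$$\mathcal L(\Psi)=\frac1{|\mathcal T|}\sum_{f\in\mathcal T}\ \sup_{(P,z)\text{ admissible for }f}\ell(\Psi;P,z).\tag{2}$$

It bounds the expected error used by Li et al. (2024a) under every rule for selecting admissible prompts. The **out-of-domain error** $\mathcal L'(\Psi)$ is defined in the same way from the shifted patterns.

### 2.3 Training Algorithm

Fix $\delta\in(0,0.2]$. The diagonal of $W_V^{(0)}$ and the first $d$ diagonal entries of $W_Q^{(0)}$ and $W_K^{(0)}$ equal $\delta$, and their other entries vanish. The entries of $W_O^{(0)}$ are independent $\mathcal N(0,1/m)$. The entries of $a$ are independent, uniform on $\{\pm\bar a\}$, and never updated. Both $\bar a=1/m$ and $\bar a=1/\sqrt m$ appear in Li et al. (2024a), and we allow either.

SGD updates $W_Q,W_K,W_V,W_O$ simultaneously for $T$ iterations. Each iteration uses step size $\eta$ and $B$ fresh prompts, so $N=BT$. Any subgradient may be used at a kink.

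## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**P1. A narrow MLP learns the label direction in one step.** When $m\ll m_b$, the product $W_OW_V$ moves at rate $\eta m_b/m$. After one step the output is about $g\bar y$ with a gain $g\ge M$.

**P2. This gain compensates for the rarity of each pattern.** A pattern is queried with probability $1/M$, and the attention gradient is proportional to $g$. One further step therefore sharpens attention for all patterns at once.

**P3. The training tasks determine the learned similarity.** Keys and queries both receive the update $L$, so attention compares inputs through $L^2$. This always separates the training patterns. Whether it separates their combinations depends on the task graph.

### 3.2 The Modeling of Data and Tasks

**In-domain data and tasks.** The relevant patterns $\mu_1,\dots,\mu_M$ and irrelevant patterns $\nu_1,\dots,\nu_{M_2}$ are orthogonal and have norm $\beta\ge1$. We take $d=M+M_2$ and $M_2=\Theta(M)$. An input is $x=\mu_j+\kappa\nu_k$ with $|\kappa|\le1/2$. A task is an ordered pair $(j_+,j_-)$ of distinct *decisive* indices, and gives label $\pm1$ to inputs containing $\mu_{j_\pm}$. The set $\mathcal T$ contains all $M(M-1)$ tasks.

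**Training prompts.** Draw a task uniformly from $\mathcal T_{tr}\subseteq\mathcal T$, and draw the query pattern uniformly from its two decisive patterns. Each of the $l$ context examples independently takes each decisive pattern with probability $\alpha/2$, where $\alpha\in(0,1]$. Otherwise it takes a uniform non-decisive pattern and an independent uniform label. For every input, $k$ is uniform on $[M_2]$ and $\kappa$ is uniform on $[-\kappa_0,\kappa_0]$, independently, with $\kappa_0\le1/2$.

**Testing prompts.** Fix $\alpha'\in(0,1]$. A prompt is *admissible* for a task if its query has a decisive pattern, decisive patterns carry their correct labels, and at least an $\alpha'/2$ fraction of the examples share the query's relevant pattern. The length, the irrelevant components and all other examples are arbitrary.

**Out-of-domain data.** A *$\sigma$-bounded shift* replaces the relevant patterns by $\mu'_j=\sum_ik_{ji}\mu_i$, with coefficient vectors satisfying $\|\boldsymbol k_j\|_1\le\sigma$. The irrelevant part of an input may be any combination of the $\nu_k$ whose coefficients have $\ell_1$ norm at most $\sigma$.

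Constants may depend on $\alpha$, $\beta$ and the bounds on $M_2/M$.

### 3.3 In-Domain and Out-of-Domain Generalization

Our first condition is Condition 3.2 of Li et al. (2024a). The $M$ tasks $(j,j+1)$, with indices modulo $M$, satisfy it.

**Condition 3.1.** Each index occurs as $j_+$ in exactly $|\mathcal T_{tr}|/M\ge1$ training tasks, and as $j_-$ in equally many.

**Condition 3.2.** With $s=\delta^2\beta^2$, one of the following holds.

- **(A)** $\delta$ is fixed, $e^s$ is irrational, and $l$ is a fixed odd integer with $l\ge l_0(\alpha,s)$. Constants may then also depend on $\delta$ and $l$.
- **(B)** $l_0\le l\le M^{1/4}$ and $4/\alpha\le s\sqrt l\le8/\alpha$. Constants then depend on neither $\delta$ nor $l$.

Case (A) excludes only countably many $\delta$, and it applies whenever $s$ is rational. Longer training prompts can be truncated to meet the condition.

**Theorem 3.3 (In-Domain Generalization).** *There are constants $l_0,C_0$ with the following property. Suppose Conditions 3.1 and 3.2 hold, $M\ge C_0$, and $\eta,\alpha',\rho\in(0,1]$. Suppose also that*

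*(i) the number of neurons satisfies $m\ge C_0\log(2/\rho)$;*

*(ii) the batch size satisfies $B\ge C_0M\log M$;*

*(iii) the value dimension satisfies $m_b\ge C_0(\eta\bar a)^{-2}Ml\sqrt{\log(2/\alpha')}$;*

*(iv) either $T=2$, or $T\ge2$ and $l\ge(2/\alpha)\log(BT/\rho)$.*

*Then, with probability at least $1-2\rho-M^{-10}$, every admissible prompt of every task in $\mathcal T$ satisfies $zF(\Psi^{(T)};P)\ge2$. In particular,*

$$\mathcal L(\Psi^{(T)})=0.$$

For constant $\eta,\alpha',\rho$, the theorem has three consequences.

1. (*Sample complexity*) Two iterations on $O(M\log M)$ prompts of constant length suffice. The number of prompts falls by a factor of order $\max\{M,\epsilon^{-2}\}\sqrt{\log M}$.

2. (*Model size*) One can take $m=O(1)$ and $m_b=O(M)$, which is the order already forced by $m_b\ge d$. The parameter count falls from $\Omega(M^3\log M)$ to $O(M^2)$.

3. (*Convergence*) With prompts of logarithmic length, the proof shows that SGD stops moving after its second step for polynomially many iterations. Stopping at $T=2$ is then unnecessary.

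**Remark 3.4 (Added hypotheses).** Compared with the statement of Li et al. (2024a), we add (iii) and Condition 3.2, and we assume $M_2=\Theta(M)$ in place of $M_2=O(M)$. The first two are choices of hyperparameters. Smaller step sizes require larger $m_b$. Proposition 3.9 shows that some added hypothesis is unavoidable when $\bar a=1/m$.

For distribution shifts, define

$$A_{ij}=\frac{M}{2|\mathcal T_{tr}|}\Big(\mathbf 1\{(i,j)\in\mathcal T_{tr}\}+\mathbf 1\{(j,i)\in\mathcal T_{tr}\}\Big),\qquad L=I-\theta A.\tag{3}$$

The matrix $A$ is symmetric and doubly stochastic, with zero diagonal. The number $\theta\in[0,3/2]$ depends only on $(\alpha,s,l)$ and is given in (7). It equals $1$ when $\alpha=1$, and $L$ is then the normalized Laplacian of the task graph. Put $\mathrm{gap}(j,i)=(\boldsymbol k_j-\boldsymbol k_i)^\top L^2\boldsymbol k_j$.

**Theorem 3.5 (Out-of-Domain Generalization).** *Fix $\sigma\ge1$ and $\Delta\in(0,1]$. Assume the hypotheses of Theorem 3.3, with constants depending also on $\sigma,\Delta$. With the same probability, the following hold for all $\sigma$-bounded shifts.*

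*(a) If $\mathrm{gap}(j,i)\ge\Delta$ for all $i\ne j$, then $\mathcal L'(\Psi^{(T)})=0$.*

*(b) If $\mathrm{gap}(j,i)\le-\Delta$ for some $i\ne j$, then some admissible prompt is misclassified.*

**Corollary 3.6.** *If $|\mathcal T_{tr}|\ge12\sigma^2M$, then part (a) applies with $\Delta=1/2$ to every $\sigma$-bounded shift whose relevant patterns are orthogonal and have norm $\beta$.*

**Remark 3.7 (Comparison with existing out-of-domain results).** Theorem 3.4 of Li et al. (2024a) requires orthogonality and $\sum_ik_{ji}\ge1$, and Bu et al. (2024) require nonnegative combinations. Theorem 3.5 needs neither. It does not contain those results, because it bounds $\|\boldsymbol k_j\|_1$ and involves the task graph.

The graph does matter in our regime. Take $\alpha=1$, the tasks $(j,j+1)$, $\boldsymbol k_1=(e_3+\dots+e_{27})/5$ and $\boldsymbol k_2=e_1$. These vectors are orthonormal and have coefficient sums at least $1$. However, $L\boldsymbol k_1=(-e_2+e_3+e_{27}-e_{28})/10$, so $\mathrm{gap}(1,2)=1/25-1/20<0$.

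### 3.4 Lower Bounds on Data and Iterations

Call a method *gradient-based* if it starts from $W_Q^{(0)},W_K^{(0)}$ and changes these two matrices only by linear combinations of gradients of $F$ on training prompts. It may set the other weights arbitrarily. This includes any loss, any step sizes, momentum and repeated passes.

**Theorem 3.8 (Sample Complexity Lower Bound).** *Assume Condition 3.1, $M\ge6$, $\alpha'\le2/(1+e^s)$ and $M^{-1/2}\le\epsilon<1$. Let $l,m,m_b$ be arbitrary. If*

$$N\big(2+(1-\alpha)l\big)\le\tfrac14M\log(1/\epsilon),$$

*then, with probability $1-O(M^{-1/2}\log M)$, every gradient-based method trained on the $N$ prompts has $\mathcal L(\Psi)\ge\epsilon/4$.*

Zero error in (2) thus needs $Nl=\Omega(M\log M)$ examples. It needs $N=\Omega(M\log M)$ prompts if $l$ is bounded or $\alpha=1$. Theorem 3.3 attains both bounds.

**Proposition 3.9 (Wide MLPs train slowly).** *Let $\bar a=1/m$ and $m_b\le m$. With probability at least $1-2e^{-m/2}$, SGD satisfies, for all $T$ and all in-domain prompts,*

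$$|F(\Psi^{(T)};P)|\le18\beta m^{-1/2}\exp(4\beta\eta T/\sqrt m).$$

In this regime, loss below $1/2$ requires $\eta T=\Omega(\sqrt m\log m)$. For $m\ge M^2\log M$ and $\eta T=O(M\sqrt{\log M})$, the loss tends to $1$. The iteration count in Theorem 3.3 of Li et al. (2024a) is therefore insufficient under this scaling. Our proofs use no result from that paper.

## 4 The Mechanism of ICL After Two Steps

In this section $\varepsilon>0$ is a small accuracy parameter. The hypotheses of Theorem 3.3 hold with $C_0$, and in case (B) also $l_0$, large in terms of $\varepsilon$. The constant $C$ does not depend on $\varepsilon$. All statements concern $\Psi^{(2)}$ and hold on one event of probability at least $1-\rho-M^{-10}$.

Coordinates refer to the orthonormal basis $\{\mu_j/\beta,\nu_k/\beta\}$. We extend $L$ by zero on the irrelevant coordinates.

### 4.1 Self-Attention Learns the Squared Laplacian of the Task Graph

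**Proposition 4.1.** *There is $\tau\ge\varepsilon^{-1}\log(8l/\alpha')$ such that all tokens $p=(x,\pm q)$ and $p_*=(x_*,0)$ satisfy*

$$\big|\tau^{-1}(W_Kp)^\top W_Qp_*-x^\top L^2x_*\big|\le C\varepsilon(1+\|x\|_1)\|x_*\|_1.$$

To leading order, attention ignores the labels and the irrelevant patterns, although the weights acting on both are trained.

### 4.2 The MLP Amplifies the Attended Label

**Proposition 4.2.** *There is $g\ge M$ such that $|F-g\bar y|\le C\varepsilon g|\bar y|$ whenever $\|\bar x\|\le M^{1/4}|\bar y|$.*

**Corollary 4.3.** *Fix $\sigma\ge1$ and $\Delta\in(0,1]$, and let $\varepsilon$ be small in terms of them. Consider a prompt whose inputs have $\ell_1$ norm at most $2\sigma\beta$. Suppose a set $\mathcal N$ containing at least an $\alpha'/(2l)$ fraction of its examples has a common label $y$, and*

$$(x_i-x_j)^\top L^2x_*\ge\Delta\beta^2\qquad\text{for all }i\in\mathcal N,\ j\notin\mathcal N.$$

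*Then $\mathcal N$ receives attention at least $3/4$, and $yF\ge2$.*

## 5 Conclusion

Two steps of SGD give a constant-width nonlinear Transformer zero in-context error from $O(M\log M)$ examples, and this amount of data is optimal for gradient-based training. The behavior under distribution shift is governed by the graph of training tasks. The constants are large and have not been optimized. Open directions include small batches, small step sizes at fixed value dimension, and shifts with unbounded $\ell_1$ norm.

## References

- Ba, J., Erdogdu, M. A., Suzuki, T., Wang, Z., Wu, D., and Yang, G. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. NeurIPS, 2022.
- Bietti, A., Cabannes, V., Bouchacourt, D., Jégou, H., and Bottou, L. Birth of a Transformer: A memory viewpoint. NeurIPS, 2023.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
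- Brown, T., et al. Language models are few-shot learners. NeurIPS, 2020.
- Bu, D., Huang, W., Han, A., Nitanda, A., Suzuki, T., Zhang, Q., and Wong, H.-S. Provably Transformers harness multi-concept word semantics for efficient in-context learning. NeurIPS, 2024.
- Cover, T. and Thomas, J. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- Damian, A., Lee, J. D., and Soltanolkotabi, M. Neural networks can learn representations with gradient descent. COLT, 2022.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Du, S. and Hu, W. Width provably matters in optimization for deep linear neural networks. ICML, 2019.
- Frei, S. and Vardi, G. Trained Transformer classifiers generalize and exhibit benign overfitting in-context. ICLR, 2025.
- Garg, S., Tsipras, D., Liang, P., and Valiant, G. What can Transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.
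- Huang, Y., Cheng, Y., and Liang, Y. In-context convergence of Transformers. ICML, 2024.
- Li, H., Wang, M., Lu, S., Cui, X., and Chen, P.-Y. How do nonlinear Transformers learn and generalize in in-context learning? ICML, 2024a. arXiv:2402.15607.
- Li, H., Lu, S., Cui, X., Chen, P.-Y., and Wang, M. How can Mamba learn in context with outliers and generalize provably? ICML, 2026.
- Li, Z., Cao, Y., Gao, C., He, Y., Liu, H., Klusowski, J., Fan, J., and Wang, M. One-layer Transformer provably learns one-nearest neighbor in context. NeurIPS, 2024b.
- Oymak, S., Rawat, A. S., Soltanolkotabi, M., and Thrampoulidis, C. On the role of attention in prompt-tuning. ICML, 2023.
- Vural, N. M., Bietti, A., Soltanolkotabi, M., and Wu, D. Learning to recall with Transformers beyond orthogonal embeddings. arXiv:2603.15923, 2026.
- Yoon, D. and Yun, C. Transformers can learn multiclass classification in-context: Isotropy governs generalization. arXiv:2612.12209, 2026.
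- Zhang, R., Frei, S., and Bartlett, P. Trained Transformers learn linear models in-context. JMLR, 2024.

## A Proof Sketch

At initialization, attention slightly favors the examples that match the query, so $\bar y$ is positively correlated with $z$. The first gradient passes this correlation to almost every neuron and barely changes the attention (Lemma B.4). The network then outputs a large multiple of $\bar y$ (Lemma B.5).

In the second step, apart from rare near-ties, the hinge loss is active exactly on the misclassified prompts. These form a constant fraction of the batch (Lemma B.1). Their gradient raises the score of the query's pattern and lowers that of the other decisive pattern, so its mean is essentially proportional to $L$ (Lemma B.6). The same step reduces the gain of the MLP by at most one half.

With only $M\log M$ prompts, the sampling noise in the label row of the attention gradient need not be small in Euclidean norm. We therefore control the gradient entrywise and combine this with $\ell_1$ bounds on its columns.

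## B Proofs of the Main Theorems

### B.1 Preliminaries

**Notation.** Let $e_1,\dots,e_d$ be the normalized patterns and $e_y=(0,q)$. We restrict $W_Q,W_K,W_V$ to the span of these vectors, which contains all tokens, and write $p_i=(x_i,y_i)$. The projection on the first $d$ coordinates is $\Pi$.

The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_{\rm rc}$ is the largest $\ell_1$ norm of a row or column. The symbol $O(r)$ denotes a quantity of norm at most $Cr$. The constants $c,C$ depend on neither $\varepsilon$ nor $C_0$. We choose $\varepsilon$ first and $C_0$ last. In both cases of Condition 3.2 we may assume $l\le M^{1/4}$. The average over batch $t$ is $\hat{\mathbb E}_t$, and $\Phi$ is the standard normal distribution function.

**Standard facts.** For the first two, see Boucheron et al. (2013).

- (*Bernstein*) An average of $B$ i.i.d. variables, bounded by $C$ and with second moment at most $V$, deviates from its mean by more than $r$ with probability at most $2e^{-cBr^2/(V+r)}$.
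- (*Bounded differences*) Suppose a function of independent variables changes by at most $c_j$ when variable $j$ changes. Its variance is at most $\frac12\sum c_j^2$, and it deviates from its mean by more than $r$ with probability at most $2e^{-2r^2/\sum c_j^2}$.
- (*Gaussian matrices*; Davidson and Szarek, 2001) For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+r$ of $\sqrt n$ with probability at least $1-2e^{-r^2/2}$.
- (*Berry–Esseen*) A standardized sum of $l$ i.i.d. variables, bounded by $C$ and with variance at least $c$, has distribution function within $O(l^{-1/2})$ of $\Phi$.
- (*Types*; Cover and Thomas, 2006) The empirical law of $l$ samples from a law $\pi$ on at most four points takes at most $(l+1)^4$ values. Each value $\pi'$ has probability between $(l+1)^{-4}e^{-l\,\mathrm{KL}(\pi'\|\pi)}$ and $e^{-l\,\mathrm{KL}(\pi'\|\pi)}$.

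**Gradients.** Let $R_t=W_O^{(t)}W_V^{(t)}$. For a prompt at time $t$, put $\phi=a\odot\mathrm{Relu}'(R_th)$ and $v=R_t^\top\phi$. Let $\chi\in[0,1]$ equal $1$ if $zF<1$ and $0$ if $zF>1$. Define

$$\Gamma_t=\hat{\mathbb E}_t[\chi z\phi h^\top],\qquad G_t=\begin{pmatrix}H_t\\ b_t^\top\end{pmatrix}=\hat{\mathbb E}_t\Big[\chi z\sum_iw_i\,v^\top(p_i-h)\,p_ix_*^\top\Big],\tag{4}$$

where $H_t\in\mathbb R^{d\times d}$ and $b_t\in\mathbb R^d$. The chain rule gives

$$W_O^{(t+1)}=W_O^{(t)}+\eta\Gamma_tW_V^{(t)\top},\qquad W_V^{(t+1)}=W_V^{(t)}+\eta W_O^{(t)\top}\Gamma_t.\tag{5}$$

Up to a fixed isometry on the left, $W_Q^{(t)}=\delta(Q_t,0)$ and $W_K^{(t)}=\delta(K_t,u_t)$. Here $Q_0=K_0=I$, $u_0=0$, and

$$Q_{t+1}=Q_t+\eta(K_tH_t+u_tb_t^\top),\qquad K_{t+1}=K_t+\eta Q_tH_t^\top,\qquad u_{t+1}=u_t+\eta Q_tb_t.\tag{6}$$

The attention score of a token $(x,y)$ is $\delta^2(K_tx+yu_t)^\top Q_tx_*$.

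**Reference attention.** In a training prompt, let $J$ be the query's relevant index and $J'$ the other decisive index. By Condition 3.1, $J$ is uniform, $z$ is independent of $J$, and $\Pr(J'=i\mid J=j)=A_{ij}$. The relevant index of each context example is also uniform.

Give each example one of four *roles*: (1) pattern $J$; (2) pattern $J'$; (3) another pattern with label $z$; (4) another pattern with label $-z$. The roles are i.i.d. with law $\pi=(\frac\alpha2,\frac\alpha2,\frac{1-\alpha}2,\frac{1-\alpha}2)$ and are independent of $(J,J',z)$.

Let $w_i^\circ$ be the probability weights proportional to $e^s$ for role 1 and to $1$ otherwise. Let $S_1,S_2$ be the total weights of roles 1 and 2. Put $Y=\sum_iw_i^\circ zy_i$ and $Y_-=\max\{-Y,0\}$. All of these are functions of the roles. Define

$$\gamma=\mathbb EY,\quad\gamma_-=\mathbb EY_-,\quad\lambda=\mathbb E[\mathbf 1_{Y<0}S_1(1-Y)],\quad\theta=\lambda^{-1}\mathbb E[\mathbf 1_{Y<0}S_2(1+Y)],\tag{7}$$

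$$G^\circ=\mathbf 1_{Y<0}\sum_iw_i^\circ(zy_i-Y)\,p_ix_*^\top.\tag{8}$$

When $\alpha=1$, we have $S_1(1-Y)=2S_1S_2=S_2(1+Y)$, so $\theta=1$.

A prompt has a *collision* if some example has the same irrelevant index as the query. Given the query, this has probability at most $l/M_2$. Without a collision, the initial attention equals $w^\circ$. A prompt is *bad* if it has a collision or $|Y|\le\varepsilon\gamma$, and *good* otherwise.

**Lemma B.1 (reference quantities).** *We have $\gamma\ge c/\sqrt l$, $\mathbb EY^2\le2\gamma^2$, $\gamma_-\le\gamma/4$, $\lambda\ge c$, $0\le\theta\le3/2$ and $\Pr(|Y|\le\varepsilon\gamma)\le C\varepsilon$.*

In particular $\gamma\ge cM^{-1/8}$. Set $\omega=\sqrt{m_b/m}$, $U=W_O^{(0)}/\omega$ and $D=\eta\omega\|a\|=\eta\bar a\sqrt{m_b}$. Also set

$$\gamma_1=\gamma,\quad\gamma_2=(\gamma-\gamma_-)\Big(1-\frac{\eta^2\|a\|^2\gamma\gamma_-}4\Big),\quad g_t=\frac{D^2\gamma_t}{4\eta},\quad\Lambda=\frac{\eta g_1\beta^2\lambda}M.$$

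Since $\eta,\|a\|,\gamma\le1$, we have $\gamma/2\le\gamma_2\le\gamma$. Hypothesis (iii) then gives

$$\omega\ge D\ge\sqrt M,\qquad g_1,g_2\ge M,\qquad\Lambda\ge cC_0\sqrt{l\log(2/\alpha')}.\tag{9}$$

**Lemma B.2 (concentration).** *With probability at least $1-\rho/2-M^{-11}$, the following hold for all $j\le d$.*

*(a) The fraction of positive $a_i$ is within $\varepsilon$ of $1/2$, and $\|UU^\top-I\|\le\varepsilon$. Also $\|R_0e_y\|\le1$, $\|R_0e_j\|\le\sqrt{\log M}$ and $\sum_{k\le d}\|R_0e_k\|\le d$.*

*(b) For $t=0,1$, both $\hat{\mathbb E}_t\mathbf 1\{x_{*,j}\ne0\}$ and $\hat{\mathbb E}_t[l^{-1}\sum_i\mathbf 1\{x_{i,j}\ne0\}]$ are at most $C/M$.*

*(c) $\hat{\mathbb E}_1[\mathbf 1_{\rm bad}|x_{*,j}|]\le C\varepsilon/M$ and $\|\hat{\mathbb E}_1G^\circ-\mathbb EG^\circ\|_{\max}\le\varepsilon/M$.*

*(d) $\hat{\mathbb E}_1\mathbf 1_{\rm collision}\le\varepsilon\gamma$, and $|\hat{\mathbb E}_1[Y_-\mathbf 1_{z=y}]-\gamma_-/2|\le\varepsilon\gamma$ for each $y\in\{\pm1\}$.*

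Each later lemma is stated on the events of the earlier ones.

**Lemma B.3 (size of the gradients).** *Let $t\in\{0,1\}$. Suppose that on batch $t$ all scores are $O(1)$ and $\|v\|_\infty\le V$. Then $\|H_t\|_{\rm rc}$ and $\|b_t\|_\infty$ are at most $CV/M$, and $\|\Gamma_t\Pi\|\le C\|a\|/\sqrt M$.*

**Lemma B.4 (first step).** *Outside a further event of probability at most $\rho/2+M^{-11}$,*

$$\Gamma_0e_y=\tfrac\gamma2a+O(\varepsilon\gamma\|a\|),\qquad\|\Gamma_0\Pi\|\le C\|a\|/\sqrt M,\tag{10}$$

$$\|Q_1-I\|_{\rm rc},\ \|K_1-I\|_{\rm rc},\ \|u_1\|_\infty\le C\sqrt{\log M}/M,\qquad\|u_1\|_1\le C.\tag{11}$$

Let $a^+$ and $a^-$ retain the positive and negative entries of $a$, so that $a=a^++a^-$.

**Lemma B.5 (the MLP).** *Let $t=1$, or let $t=2$ and assume*

$$\Gamma_1e_y=-\tfrac{\gamma_-}2a+O(\varepsilon\gamma\|a\|),\qquad\|\Gamma_1\Pi\|\le C\|a\|/\sqrt M.\tag{12}$$

*At time $t$, every $h$ has $\|v\|\le Cg_t$. If $\bar y\ne0$ and $\|\bar x\|\le M^{1/4}|\bar y|$, then*

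$$\phi=a^{\operatorname{sign}\bar y}+O(\varepsilon\|a\|),\qquad v=g_t(e_y+O(\varepsilon)),\qquad F=g_t\bar y(1+O(\varepsilon)).$$

**Lemma B.6 (second step).** *The bounds (12) hold, and*

$$\|\eta H_1-\Lambda L\|_{\max}\le C\varepsilon\Lambda,\qquad\|\eta b_1\|_\infty\le C\varepsilon\Lambda,\qquad\|\eta H_1\|_{\rm rc}\le C\Lambda.\tag{13}$$

### B.2 Proof of Theorem 3.3

Let $i\ne j$ be relevant indices and put $r=\|Ae_j\|$. Since $\|Ae_i\|\le1$, we have $(A^2)_{ij}\le r$. Hence

$$(L^2)_{jj}-(L^2)_{ij}=1+\theta^2r^2+2\theta A_{ij}-\theta^2(A^2)_{ij}\ge1+\theta^2(r^2-r)\ge1-\frac{\theta^2}4\ge\frac7{16}.$$

Apply Corollary 4.3 with $\sigma=1$, $\Delta=7/16$, and $\mathcal N$ the examples that share the query's relevant pattern. This gives $zF(\Psi^{(2)};P)\ge2$ on all admissible prompts, which settles $T=2$.

The same bound holds on every training prompt with at least one matching example, because $1/l\ge\alpha'/(2l)$. Under the second alternative in (iv), the probability that some training prompt has no match is at most $BT(1-\alpha/2)^l\le\rho$. Outside this event all later gradients vanish, so $\Psi^{(T)}=\Psi^{(2)}$. ∎

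### B.3 Proof of Theorem 3.5 and Corollary 3.6

As above, $\Psi^{(T)}=\Psi^{(2)}$. For inputs $x,x_*$ with patterns $\mu_i',\mu_j'$, we have $x^\top L^2x_*=\beta^2\boldsymbol k_i^\top L^2\boldsymbol k_j$. Part (a) follows from Corollary 4.3 with $\mathcal N$ the matching examples.

For (b), use the query $\mu_j'$ and the two examples $(\mu_j',z)$ and $(\mu_i',-z)$. This prompt is admissible. Corollary 4.3, applied to the second example, gives $zF\le-2$.

For Corollary 3.6, the entries of $A$ and $A^2$ lie in $[0,M/|\mathcal T_{tr}|]$. On the relevant coordinates, $L^2-I=-2\theta A+\theta^2A^2$ therefore has entries of size at most $3M/|\mathcal T_{tr}|$. Orthonormal coefficient vectors thus have $\mathrm{gap}(j,i)\ge1-6\sigma^2M/|\mathcal T_{tr}|\ge1/2$. ∎

### B.4 Proof of Theorem 3.8

Let $n$ be the number of relevant patterns that occur in no training input and are decisive in no sampled task. Every gradient with respect to $W_Q$ or $W_K$ annihilates these patterns. Their mutual scores therefore keep their initial values.

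Take a task formed by two such patterns, and prompts containing only these patterns with $\kappa=0$. The output is a continuous function $\varphi(w)$ of the total attention $w$ on positive examples. It is the same function for both queries.

If a fraction $r$ of the examples match the query, they receive attention $re^s/(re^s+1-r)$. This tends to $1/2$ as rational $r$ decreases to $1/(1+e^s)$, and all these prompts are admissible. The supremum in (2) for this task is thus at least $\max\{1-\varphi(\frac12),1+\varphi(\frac12)\}\ge1$. Hence $\mathcal L\ge n(n-1)/M^2$.

It remains to bound $n$. Using $1-x\ge e^{-x/(1-x)}$,

$$\mathbb En=M\Big(1-\frac2M\Big)^N\Big(1-\frac{1-\alpha}{M-2}\Big)^{Nl}\ge Me^{-2N(2+(1-\alpha)l)/M}\ge M\sqrt\epsilon\ge M^{3/4}.$$

Let $n'$ count the patterns that are decisive in no sampled task. Bounded differences give $\operatorname{Var}n'\le2N$. Given the tasks, the mean of $n$ is $n'$ times a fixed number in $[0,1]$. The indicators that these $n'$ patterns never occur have nonpositive covariances, because $1-2x\le(1-x)^2$. The conditional variance of $n$ is therefore at most $M$.

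So $\operatorname{Var}n\le M+2N=O(M\log M)$. By Chebyshev's inequality, $n\ge1+M\sqrt\epsilon/2$ with probability $1-O(M^{-1/2}\log M)$. On this event $\mathcal L\ge\epsilon/4$. ∎

### B.5 Proof of Proposition 3.9

Let $n_t=\max\{\|W_O^{(t)}\|,\|W_V^{(t)}\|\}$. The Gaussian matrix bound gives $n_0\le3$ with the stated probability. Since $\|h\|\le2\beta$ and $\|a\|=m^{-1/2}$, equation (5) gives $n_{t+1}\le(1+2\beta\eta/\sqrt m)n_t$. Finally, $|F|\le2\beta\|a\|n_T^2$. ∎

## C Proofs of Key Lemmas and Propositions

### C.1 Proof of Lemma B.1

Let $\xi_i$ equal $e^s,-1,1,-1$ for roles 1 to 4. Then $Y=X/Z$, where $X=\sum_i\xi_i$ and $Z=\sum_i|\xi_i|\in[l,e^sl]$. Also $\mathbb E\xi_i=\alpha(e^s-1)/2>0$.

The bound on $\gamma_-$ follows from the second moment bound, since $\gamma_-=(\mathbb E|Y|-\gamma)/2\le(\sqrt2-1)\gamma/2$. The inequality $\theta\ge0$ is immediate once $\lambda>0$.

**Case (B).** Put $r=\alpha s\sqrt l/2\in[2,4]$. All limits are as $l\to\infty$, uniformly in $r$. The variable $X/\sqrt l$ has mean $r+o(1)$ and variance $1+o(1)$, and $Z/l=1+O(s)$. Thus $\sqrt l\gamma=r+o(1)$ and

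$$l\,\mathbb EY^2\le1+r^2+o(1)\le2l\gamma^2.$$

Berry–Esseen gives $\Pr(Y<0)=\Phi(-r)+o(1)$ and

$$\Pr(|Y|\le\varepsilon\gamma)\le\Pr(|X|\le C\varepsilon\sqrt l)\le C\varepsilon+C/\sqrt l.$$

This is $O(\varepsilon)$ when $l_0\ge\varepsilon^{-2}$. In probability, $S_1,S_2\to\alpha/2$ and $Y\to0$. So both $\lambda$ and $\theta\lambda$ equal $\frac\alpha2\Phi(-r)+o(1)$.

**Case (A).** As $l\to\infty$ with $s$ fixed, the bounded variable $Y$ converges in probability to a positive number. Hence $\gamma>0$ and $\mathbb EY^2\le2\gamma^2$ for large $l$.

Choose $r>0$ so that the tilted law $\pi^*\propto\pi e^{-r\xi}$ gives $\xi$ mean zero. For laws $\pi'$ on the support of $\pi$,

$$\mathrm{KL}(\pi'\|\pi)=\mathrm{KL}(\pi'\|\pi^*)-r\,\mathbb E_{\pi'}\xi+\text{constant}.$$

So $\pi^*$ is the unique minimizer of this continuous function on the compact set $\{\mathbb E_{\pi'}\xi\le0\}$. It is also a limit of empirical laws with negative mean. By the bounds on types, the empirical law of the roles, conditioned on $X<0$, converges in probability to $\pi^*$. This is the Gibbs conditioning principle.

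The quantities $Y,S_1,S_2$ are continuous functions of the empirical law. At $\pi^*$ we have $Y=0$, $S_1>0$ and $e^s\pi_1^*-\pi_2^*=\pi_4^*-\pi_3^*\ge0$, so $S_2\le S_1$. Therefore $\lambda>0$ and $\theta\le3/2$ for $l\ge l_0(\alpha,s)$.

Now fix such an odd $l$, so that $\gamma$ and $\lambda$ are positive constants. If role 1 occurs, $X$ is irrational. Otherwise $X$ is an odd integer. Since $Y$ takes finitely many values, $|Y|\ge c$ always. Thus $\Pr(|Y|\le\varepsilon\gamma)=0$ for $\varepsilon<c$. ∎

### C.2 Proof of Lemma B.2

(a) Bernstein's inequality controls the signs of $a$. The Gaussian matrix bound with $r=\sqrt m$ places the singular values of $U$ within $2/\omega\le2/\sqrt M$ of $1$.

The entries of $R_0$ are independent $\mathcal N(0,\delta^2/m)$. Apply the Gaussian bound with $k=1$ to $R_0e_y$, to each $R_0e_j$, and to $R_0\Pi$ viewed as a vector. Take $r=\sqrt m$, $\sqrt{m\log M}$ and $\sqrt{md}$, respectively. Together with $\delta\le0.2$ and Cauchy–Schwarz, this gives the three norm bounds. The total failure probability is at most $Ce^{-c\varepsilon^2m}+2dM^{-m/2}$.

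(b), (c) Each of these $O(M^2)$ quantities is an average of bounded i.i.d. variables with second moment $O(1/M)$. For $G^\circ$, this follows from $|G^\circ_{ij}|\le C|x_{*,j}|$. Each deviates from its mean by more than $\varepsilon/M$ with probability at most $2e^{-c\varepsilon^2B/M}$.

The means in (b) are $O(1/M)$. Given $x_*$, a prompt is bad with probability at most $l/M_2+C\varepsilon$. So the first mean in (c) is $O(\varepsilon/M)$.

(d) The first mean is at most $l/M_2\le\varepsilon\gamma/2$, and the second equals $\gamma_-/2$. A deviation of $\varepsilon\gamma/2$ has probability at most $2e^{-c\varepsilon^2\gamma^2B}$, and $\gamma^2B\ge cM^{3/4}$.

A union bound with (i) and (ii) finishes the proof. ∎

### C.3 Proof of Lemma B.3

Bounded scores give $w_i\le C/l$. Training tokens have bounded $\ell_1$ norm, so $|v^\top(p_i-h)|\le CV$.

By (4), row $j$ of $H_t$ has $\ell_1$ norm at most $CV\hat{\mathbb E}_t[l^{-1}\sum_i|x_{i,j}|]$. Column $j$ of $G_t$ has $\ell_1$ norm at most $CV\hat{\mathbb E}_t|x_{*,j}|$. Both are $O(V/M)$ by Lemma B.2(b).

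Similarly, $\|\Gamma_te_j\|\le\|a\|\hat{\mathbb E}_t|\bar x_j|\le C\|a\|/M$. Summing squares over $j\le d$ bounds $\|\Gamma_t\Pi\|$. ∎

### C.4 Proof of Lemma B.4

**Attention.** At time 0, $|v_j|\le\|R_0e_j\|$ for every coordinate. Lemma B.3 with $V=\sqrt{\log M}$ and (6) give the first three bounds in (11) and the second bound in (10). Moreover,

$$\|u_1\|_1\le C\,\hat{\mathbb E}_0\sum_iw_i|v^\top p_i|\le C\Big(\|R_0e_y\|+\frac1M\sum_{j\le d}\|R_0e_j\|\Big)\le C.$$

**One neuron.** Let $\tilde Y=z\bar y$ at initialization. Let $\boldsymbol r=(r_1,\dots,r_d,r_y)$ be row $i$ of $R_0$, and put $\zeta_i=\hat{\mathbb E}_0[\tilde Y\mathbf 1\{\boldsymbol r^\top h>0\}]$. Since $\bar x\ne0$, almost surely

$$\Gamma_0e_y=a\odot\zeta-\hat{\mathbb E}_0[(1-\chi)\tilde Y\phi].\tag{14}$$

Condition on $r_y$ and on a batch satisfying Lemma B.2(b). Changing $r_j$ affects at most a $Cl/M$ fraction of the prompts. By bounded differences, $\zeta_i$ lies within $\varepsilon\gamma$ of its conditional mean, except with probability

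$$2e^{-c\varepsilon^2\gamma^2M/l^2}\le2e^{-c\varepsilon^2M^{1/4}}.$$

That conditional mean is

$$\hat{\mathbb E}_0\Big[\tilde Y\,\Phi\Big(\frac{\sqrt m\,r_yz\tilde Y}{\delta\|\bar x\|}\Big)\Big].$$

Given $r_y$ alone, its summands are i.i.d. and bounded by $1$. Relabeling the patterns shows that the law of $(\tilde Y,\|\bar x\|)$ given $(J,J',z)$ does not depend on $(J,J',z)$. Since $\Phi(x)+\Phi(-x)=1$, each summand has mean $\mathbb E\tilde Y/2$. Also $\tilde Y=Y$ without a collision, so $|\mathbb E\tilde Y-\gamma|\le2l/M_2\le\varepsilon\gamma$.

By Bernstein's inequality, the probability that Lemma B.2(b) holds and $|\zeta_i-\gamma/2|>3\varepsilon\gamma$ is thus at most $4e^{-c\varepsilon^2M^{1/4}}$.

**All neurons.** By Markov's inequality, except with probability $M^{-11}$, at most $\varepsilon^2\gamma^2m$ neurons have such a deviation. Each of them has $|\zeta_i-\gamma/2|\le2$. Hence $\|a\odot\zeta-\frac\gamma2a\|\le4\varepsilon\gamma\|a\|$.

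**The hinge.** For a fixed prompt, the independent signs of $a$ give, for all real $x$,

$$\mathbb Ee^{xF}\le\big(\mathbb E\cosh(x\bar a\,\boldsymbol r^\top h)\big)^m=\exp\big(x^2\|a\|^2\delta^2\|h\|^2/(2m)\big).$$

So $\Pr(|F|\ge1\mid P)\le2e^{-cm}$. Also $\mathbb E|\tilde Y|\le\sqrt2\gamma+2l/M_2\le C\gamma$. The last term in (14) therefore has expected norm at most $Ce^{-cm}\gamma\|a\|$. By Markov's inequality and (i), its norm is at most $\varepsilon\gamma\|a\|$ except with probability $\rho/2$. ∎

### C.5 Proof of Lemma B.5

The matrices $U$, $W_V^{(0)}$, $\Gamma_0$ and $\Gamma_1$ have norm $O(1)$. By (5),

$$W_O^{(1)}=\omega U+O(1),\qquad W_V^{(1)}=\eta\omega U^\top\Gamma_0+O(1),$$

$$W_O^{(2)}=\omega(I+\eta^2\Gamma_1\Gamma_0^\top)U+O(1),\qquad W_V^{(2)}=\eta\omega U^\top(\Gamma_0+\Gamma_1)+O(1).$$

Multiply these and use $1/(\eta\omega)=\|a\|/D\le\|a\|/\sqrt M$ to obtain

$$\frac{R_1}{\eta\omega^2}=UU^\top\Gamma_0+O\Big(\frac{\|a\|}{\sqrt M}\Big),\qquad\frac{R_2}{\eta\omega^2}=(I+\eta^2\Gamma_1\Gamma_0^\top)UU^\top(\Gamma_0+\Gamma_1)+O\Big(\frac{\|a\|}{\sqrt M}\Big).$$

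Under (12), $\Gamma_1\Gamma_0^\top=-\frac{\gamma\gamma_-}4aa^\top+O(\varepsilon)$. Now use (10), $\|UU^\top-I\|\le\varepsilon$ and $\gamma\ge cM^{-1/8}$. For either value of $t$,

$$R_t=\frac{\eta\omega^2\gamma_t}2(ae_y^\top+E_t),\qquad\|E_te_y\|\le C\varepsilon\|a\|,\qquad\|E_t\Pi\|\le CM^{-3/8}\|a\|.\tag{15}$$

This gives $\|v\|\le\|R_t\|\|a\|\le Cg_t$.

If $\|\bar x\|\le M^{1/4}|\bar y|$ and $\bar y\ne0$, then $R_th=\frac12\eta\omega^2\gamma_t\bar y(a+\tilde a)$ with $\|\tilde a\|\le C\varepsilon\|a\|$. Entry $i$ of $\phi$ can differ from that of $a^{\operatorname{sign}\bar y}$ only if $|\tilde a_i|\ge\bar a$, and the difference is at most $\bar a$. Therefore $\|\phi-a^{\operatorname{sign}\bar y}\|\le\|\tilde a\|$.

By Lemma B.2(a), $a^\top\phi=\|a\|^2(\frac12+O(\varepsilon))$. Substituting (15) into $v=R_t^\top\phi$ and $F=\phi^\top R_th$ gives the remaining claims. ∎

### C.6 Proof of Lemma B.6

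By (11), the first step changes each training score by $O(\sqrt{\log M}/M)$. Lemmas B.3 and B.5 with $t=1$ then give the last bounds in (12) and (13). On a prompt without a collision,

$$|z\bar y-Y|\le\sum_i|w_i-w_i^\circ|\le C\sqrt{\log M}/M\le\varepsilon^2\gamma.$$

On a good prompt, it follows that $z\bar y=Y(1+O(\varepsilon))$ and $|\bar y|\ge c\varepsilon M^{-1/8}$. Lemma B.5 applies and gives $zF=g_1Y(1+O(\varepsilon))$. Since $g_1|Y|\ge c\varepsilon M^{7/8}>2$, we have $\chi=\mathbf 1_{Y<0}$.

**The MLP gradient.** Compare the summand $\chi z\bar y\phi$ of $\Gamma_1e_y$ with $-Y_-a^{\operatorname{sign}(-z)}$. Their difference has norm

- $O(\varepsilon Y_-\|a\|)$ on good prompts;
- $O(\varepsilon\gamma\|a\|)$ on bad prompts without a collision;
- at most $2\|a\|$ on prompts with a collision.

By Lemma B.2(d), the average difference is $O(\varepsilon\gamma\|a\|)$. The same bounds show that the comparison term averages to $-\frac{\gamma_-}2a+O(\varepsilon\gamma\|a\|)$. This proves (12).

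**The attention gradient.** On a good prompt, $zv^\top(p_i-h)=g_1(zy_i-Y+O(\varepsilon))$. So each entry in column $j$ of the summand of $G_1/g_1$ differs from that of $G^\circ$ by $O(\varepsilon|x_{*,j}|)$. On a bad prompt the difference is $O(|x_{*,j}|)$. Lemma B.2(b) and (c) give

$$\|G_1/g_1-\mathbb EG^\circ\|_{\max}\le C\varepsilon/M.$$

It remains to compute $\mathbb EG^\circ$.

- Its label row is $\mathbb E[z\mathbf 1_{Y<0}(1-Y^2)x_*^\top]$. This vanishes because $z$ is a uniform sign independent of the roles and $x_*$.
- Every entry with an irrelevant row or column index has mean zero, because each of its terms contains an independent centered coefficient $\kappa$.
- For $i,j\le M$, condition on $J=j$, which has probability $1/M$. Role 1 contributes $\beta^2\lambda\mathbf 1_{i=j}$, and role 2 contributes $-\beta^2\theta\lambda A_{ij}$. Roles 3 and 4 contribute at most $2\beta^2/(M-2)$ in absolute value, since each such example has pattern $i$ with probability at most $1/(M-2)$.

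The feature block of $\mathbb EG^\circ$ thus equals $\beta^2\lambda L/M$, up to $O(M^{-2})$ in each entry. Multiplying by $\eta g_1$ and using $\lambda\ge c$ proves (13). ∎

### C.7 Proof of Proposition 4.1

Take $\tau=\delta^2\Lambda^2$. Since $\delta^2\ge c/\sqrt l$, equation (9) gives $\tau\ge cC_0^2\sqrt l\log(2/\alpha')$. For large $C_0$ this exceeds $\varepsilon^{-1}\log(8l/\alpha')$, and also $\Lambda\ge1/\varepsilon$. By (6),

$$Q_2-\Lambda L=Q_1+(K_1-I)\eta H_1+(\eta H_1-\Lambda L)+u_1(\eta b_1)^\top,$$

$$K_2-\Lambda L=K_1+(Q_1-I)\eta H_1^\top+(\eta H_1-\Lambda L)^\top,\qquad u_2=u_1+Q_1\eta b_1.$$

Equations (11) and (13) show that all three have entries of size $O(\varepsilon\Lambda)$. Every column of $Q_2$ has $\ell_1$ norm at most

$$\|Q_1\|_{\rm rc}+\|K_1\|_{\rm rc}\|\eta H_1\|_{\rm rc}+\|u_1\|_1\|\eta b_1\|_\infty\le C\Lambda.$$

Now write

$$K_2^\top Q_2-\Lambda^2L^2=(K_2-\Lambda L)^\top Q_2+\Lambda L(Q_2-\Lambda L).$$

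Since $\|L\|_{\rm rc}\le5/2$, this matrix has entries of size $O(\varepsilon\Lambda^2)$. So does $u_2^\top Q_2$. The score is $\delta^2(x^\top K_2^\top Q_2x_*\pm u_2^\top Q_2x_*)$, and the claim follows. ∎

### C.8 Proof of Proposition 4.2 and Corollary 4.3

Lemma B.6 verifies (12). Lemma B.5 with $t=2$ then proves Proposition 4.2 with $g=g_2$. The case $\bar y=0$ is trivial, since then $h=0$.

For the corollary, Proposition 4.1 shows that each score in $\mathcal N$ exceeds each score outside it by at least

$$\tau(\Delta\beta^2-C\varepsilon\sigma^2)\ge\tau\Delta/2\ge\log(8l/\alpha').$$

The attention outside $\mathcal N$ is therefore at most $(2l/\alpha')\cdot\alpha'/(8l)=1/4$. Hence $y\bar y\ge1/2$. Since $\|\bar x\|\le2\sigma\beta\le M^{1/4}/2$ for large $C_0$, Proposition 4.2 gives $yF\ge M/4\ge2$. ∎
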